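# Context Variation Bounds Limited-Context Bias under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabular foundation model errs both because its prediction varies with the context and because a small context leaves it biased. Perturbing the context measures variation, yet the recent TabCUQ method uses perturbations to account for bias as well. We show that variation does control bias for a broad class of nonlinear Bayes predictors. Consider regression with Gaussian noise, any feature distribution, and any log-concave prior with bounded posterior variances. In root mean square over tasks and queries, the prediction from $n$ rows lies within a constant times $\sqrt{N/n}$ standard errors of the prediction from $N\ge n$ rows, up to a second-order remainder. No smoothness, convergence rate or dimension enters, and the factor $\sqrt{N/n}$ is sharp. The key step is a dimension-free inequality: for a log-concave signal in Gaussian noise, the Bayes estimator explains at most a universal multiple of the variance explained by the best linear estimator.

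We also treat trained networks under mixtures of bounded log-concave priors. Given bounds on the pretraining loss and on the information about the mixture component, three forward passes yield an interval that covers a large-sample reference function at most queries. At a single query, the worst-case ratio of bias to variation can be exponential in $N/n$. Without log-concavity, the bound fails even on average.

## 1 Introduction

Many empirical studies rest on a table with a few hundred labeled rows. A tabular foundation model such as TabPFN (Hollmann et al., 2025) takes this table as its context and estimates the conditional mean at any query, with no further training. Before drawing a conclusion, one needs to know how far the estimate could move if many more rows were collected.

Shi, Liu and Guo (2026) divide the estimation error into *context variation*, the fluctuation across repeated contexts, and *limited-context bias*, the error that survives averaging over contexts. Their TabCUQ interval reruns the model on perturbed contexts and uses the largest displacement as a cushion for the bias. On real data, it covers reference functions fitted to far larger samples. Their theory concerns a kernel smoother whose bandwidth is restricted so that the bias is small relative to the cushion.

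This leaves open the question behind the method. Perturbations measure how sensitive the model is to the data it already has. Why should they reveal anything about structure it has not yet learned? In general they do not: an exactly pretrained model can ignore $n$ rows and learn the whole regression function from $24n$ rows. We show that log-concavity of the prior excludes this behavior in every dimension, and we determine how large the bias can be relative to the variation.

### 1.1 Main results and contributions

Throughout, the noise is Gaussian with known variance and the task is drawn from the prior. Write $K=N/n$ for the ratio of the reference sample size to the context size.

Our first result is a square-root law (Theorem 1). Take any log-concave prior with bounded posterior variances. Averaged over queries, the squared error that $N$ rows would remove is at most a constant times $K$ times the context variance, plus the mean *square* of the posterior variance. We also show that three quantities agree up to constants at every query: the context variance, the response to noise injected into the outcomes, and the latest drop in the learning curve.

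Our second result is the inequality behind this law (Theorem 2). For any log-concave signal in Gaussian noise, the covariance spectrum determines the explained variance up to a universal constant.

Our third result is a finite-sample interval for an imperfectly trained network (Theorem 3). It allows mixtures of log-concave priors on bounded functions, and it needs no access to the prior. It requires the feature distribution, a moment bound on the network's output, and a tolerance that bounds the excess pretraining loss plus the information per row about the mixture component.

Finally, we identify the limits of the law. At a single query, a version holds with $K$ replaced by $e^{O(K)}$, for $N$ up to a constant multiple of $n^2$ (Theorem 4). Examples show that both the linear and the exponential dependence are necessary, and that log-concavity cannot be dropped (Proposition 5).

These results concern orders of magnitude. Our constants are far too large to serve as critical values. We do not prove coverage for TabCUQ's own interval, or that the prior of any released model is close to log-concave.

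### 1.2 Relation to existing work

Prior-data fitted networks are trained to approximate posterior predictive distributions (Müller et al., 2022), and Nagler (2023) studies their bias and variance. Posterior uncertainty has been obtained from martingale posteriors (Nagler and Rügamer, 2025), predictive central limit theorems (Fortini et al., 2026), and dedicated pretraining (Braun et al., 2026). Wild refitting bounds the prediction error of black-box fits using sign-flipped residuals (Wainwright, 2025). Our concern is a nonasymptotic relation between present variation and what a larger sample would change.

Some restriction on the task or target is unavoidable. Honest pointwise intervals cannot adapt to smoothness (Low, 1997), and distribution-free intervals for a conditional mean cannot shrink when the features are continuous and the outcome is noisy (Barber, 2020; Lee and Barber, 2021). Coverage averaged over queries goes back to Wahba (1983) and Nychka (1988). For Gaussian priors, bias and variance can be compared by diagonalizing a linear estimator, as in Cox (1993) and Szabó, van der Vaart and van Zanten (2015). General log-concave priors admit no such formula.

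Our tools come from convex geometry, chiefly the stochastic localization of Eldan (2013). For replicated designs, the growth estimate of Chen (2021) would give a larger power of $K$. When the covariance is a multiple of the identity, Theorem 2 follows from the bound of Guan (2024), which Klartag and Lehec (2025) used to solve the slicing problem. Guan's bound is proportional to the dimension. We adapt that method, with a time-dependent potential and an information inequality, to obtain the correct dependence on every eigenvalue. Theorem 4 uses a theorem of Klartag and Putterman (2023).

## 2 Uncertainty Quantification under a Pretraining Prior

### 2.1 Basics

A task is a regression function $\mu$ drawn from a prior $\pi$. It is a jointly measurable random function on a standard Borel feature space. Given $\mu$, the rows are independent, with

$$X_i\sim P,\qquad Y_i=\mu(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,1),$$

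and the noise is independent of the features. Let $D_k$ denote the first $k$ rows. We write $\|\cdot\|$ for the $L^2(P)$ norm and $|\cdot|$ for the Euclidean norm. We assume that $\mathbb E\|\mu\|^2<\infty$, that $n$ is a multiple of four, and that $N=Kn\ge n$.

An exactly pretrained model outputs the posterior predictive density $p(\cdot\mid x,D_k)$. Its mean and variance are $m_k(x)$ and $1+v_k(x)$, where

$$m_k(x)=\mathbb E[\mu(x)\mid D_k],\qquad v_k(x)=\operatorname{Var}(\mu(x)\mid D_k).$$

A trained network outputs a density $q(\cdot\mid x,D_k)$, whose mean and variance we write as $\widehat\mu_k(x)$ and $1+\widehat v_k(x)$. With a fresh query $X\sim P$, its excess pretraining loss is

$$\mathcal E_n=\max_{n/4\le k\le n}\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X,D_k)\,\Vert\,q(\cdot\mid X,D_k)\big).$$

### 2.2 Inferential targets

The context variance and the squared limited-context bias are defined for a fixed task and then averaged over tasks:

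$$V_n(x)=\mathbb E\operatorname{Var}(m_n(x)\mid\mu),\qquad b_n^2(x)=\mathbb E\big(\mathbb E[m_n(x)\mid\mu]-\mu(x)\big)^2 .$$

Their sum is the risk $R_n(x)=\mathbb E v_n(x)$, which is nonincreasing in $n$. We omit the argument $x$ from such quantities to denote their integrals against $P$.

Besides $\mu$, we consider a reference function computed from a sample $D_N$ that contains the context. The most accurate such reference is $m_N$, and

$$\mathbb E\|m_N-m_n\|^2=R_n-R_N .$$

Our remainder term is

$$\rho_n=\max_{n/4\le k\le n/2}\mathbb E\int v_k(x)^2\,dP(x).$$

When the posterior variance has comparable size across queries and contexts, $\rho_n$ is of the order of the *square* of the risk.

### 2.3 Challenges

Averaging over tasks cannot be avoided. If the prior is a Gaussian law on constant functions, the variance is the same for every task, whereas the bias grows with the true constant.

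Reading $v_n$ from the network's predictive variance is also unreliable. Changing the variance of a nearly standard normal density by $\eta$ costs only order $\eta^2$ in pretraining loss. That approach therefore calls for $\mathcal E_n\ll R_n^2$, while accurate prediction needs only $\mathcal E_n\ll R_n$.

## 3 Method

### 3.1 Perturbation design

We consider two ways of removing information from a context. The first keeps the features and replaces $Y_i$ by $\widetilde Y_i=Y_i+\sqrt s\,Z_i$, with independent standard normal $Z_i$. Let $\widetilde m_n$ be the posterior mean given these outcomes, computed at their correct noise level. The mean squared displacement is

$$W_n(x;s)=\mathbb E\big(\widetilde m_n(x)-m_n(x)\big)^2 .$$

The second perturbation deletes rows. Theorem 1 shows that the two are equivalent up to constants. We use deletion for trained networks, because shortened contexts still follow the pretraining distribution.

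### 3.2 Empirical bias cushion and confidence interval

The norms below are integrals over $P$, so they need no labels.

**Algorithm 1.**

*Input:* a context $D_n$, a network, the ratio $K$, a tolerance $\tau$, and a constant $c$.

**Step 1.** Draw $k_1$ uniformly from $\{n/4,\dots,n/2-1\}$, and set $k_2=k_1+n/2$.

**Step 2.** Run the network on $D_{k_1}$, $D_{k_2}$ and $D_n$.

**Step 3.** Compute the cushion $\widehat r=\max_{b=1,2}\|\widehat\mu_{k_b}-\widehat\mu_n\|$.

**Step 4.** Return $\mathcal C(x)=[\widehat\mu_n(x)-\widehat h,\ \widehat\mu_n(x)+\widehat h]$, where

$$\widehat h=c\,\big\{\sqrt K\,(\widehat r+\tau)+\|\widehat v_{k_1}\|\big\}.$$

The last term involves $\widehat v_{k_1}$ and not its square root. This is why the limited accuracy of the predictive variance suffices here.

### 3.3 Conditional average treatment effects

In a randomized experiment with fixed arm sizes, apply Algorithm 1 to each arm, subtract the centers, and add the half-widths. If each arm meets the conditions of Theorem 3, a union bound gives its coverage statement for the difference of the two targets, with $(\alpha,\delta)$ replaced by $(2\alpha,2\delta)$.

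## 4 Theory

We call a law on $\mathbb R^p$ log-concave if it has a log-concave density on an affine subspace.

**Assumption 1.**

1. For all $x_1,\dots,x_p$, the prior law of $(\mu(x_1),\dots,\mu(x_p))$ is log-concave.
2. For some $\kappa\ge1$ and every $x$, the variance of $\mu(x)$ is at most $\kappa$. This holds under the prior and after conditioning on any finite set of function values observed with independent Gaussian noise.

Part 2 holds whenever $|\mu|\le\sqrt\kappa$. Both parts hold for a Gaussian process with variance at most $\kappa$. They continue to hold when it is conditioned on a convex constraint of positive probability, such as monotonicity. They also hold for series priors with independent uniform or Laplace coefficients restricted to a supremum-norm ball.

Below, $C$ denotes a universal constant unless stated otherwise.

**Theorem 1 (An upper bound on bias).** *Under Assumption 1, every query $x$ satisfies*

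$$\tfrac12V_n(x)\le R_{n/2}(x)-R_n(x)\le 2W_n(x;96\kappa)\le194\kappa\,V_n(x).\tag{1}$$

*Moreover, for every $N=Kn\ge n$,*

$$R_n-R_N\le C\kappa K\,(R_{n/2}-R_n)+C\rho_n .\tag{2}$$

*Consequently,*

$$\mathbb E\|m_N-m_n\|^2\le C\kappa^2K\,V_n+C\rho_n,\qquad b_n^2\le R_N+C\kappa^2K\,V_n+C\rho_n .$$

Inequality (2) says that the learning curve cannot drop suddenly. Up to a constant and the remainder, future rows are worth no more than recent ones. The proof rests on the following comparison.

**Theorem 2 (Bayes and linear estimators explain comparable variance).** *Let $\theta$ be a log-concave vector in $\mathbb R^p$ with covariance eigenvalues $\lambda_j$, and let $Z\sim N(0,I_p)$ be independent of $\theta$. Put $G(\theta)=\mathbb E\,\big|\mathbb E[\theta\mid\theta+Z]-\mathbb E\theta\big|^2$. Then*

$$\tfrac12\sum_j\min(\lambda_j,\lambda_j^2)\le G(\theta)\le C\sum_j\min(\lambda_j,\lambda_j^2).$$

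Theorem 2 has a direct reading in terms of wild perturbations. Let $A$ be the posterior covariance of $(\mu(X_i))_{i\le n}$. It is also the derivative of the fitted vector with respect to the outcomes, so the linearized response to Rademacher perturbations has total variance $\operatorname{tr}A^2$. If every row is measured $K-1$ more times, the posterior expected squared movement of the fitted vector is at most $C(K-1)\operatorname{tr}A^2$. This holds for every observed context, needs only part 1 of Assumption 1, and has no remainder.

We next allow a trained network and a hierarchical prior.

**Theorem 3 (Coverage and interval width).** *Suppose that, given a latent index $J$, the prior satisfies part 1 of Assumption 1. Suppose that $|\mu|\le\sqrt\kappa$ with $\kappa\ge1$, that the network's predictive densities have fourth moments at most $32\kappa^2$, and that*

$$\tau^2\ge\mathcal E_n+\frac{1+I(J;D_n)}{n},$$

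*where $I$ is mutual information. Let $\mu^{\rm ref}=\mathbb E[\mu\mid J,D_N]$. Let the target $\mu^\star$ be $\mu^{\rm ref}$, or any random function with $\mathbb E\|\mu^\star-\mu^{\rm ref}\|^2\le K\tau^2$.*

*For $\alpha,\delta\in(0,1)$, there are constants $c$ and $C'$, depending only on $(\alpha,\delta,\kappa)$, for which Algorithm 1 satisfies*

$$\mathbb P\Big(P\{x:\mu^\star(x)\in\mathcal C(x)\}\ge1-\alpha\Big)\ge1-\delta,$$

$$\mathbb E\,\widehat h^2\le C'\big\{K(V_{n/2}+V_n+\tau^2)+\rho_n\big\}.$$

*Here $V_k$ and $\rho_n$ are computed given $J$ and then averaged over $J$.*

If $J$ selects among $M$ kernels, smoothness levels or feature subsets, then $I(J;D_n)\le\log M$. The true conditional mean is an admissible target when $K\tau^2$ also bounds the risk of the reference. By Markov's inequality, for all tasks outside a set of prior probability $\sqrt\delta$, the coverage event has frequentist probability at least $1-\sqrt\delta$.

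At a single query there is no remainder, but the factor is much larger.

**Theorem 4 (Pointwise bias).** *Under Assumption 1, if $n\ge1200\kappa K$, then every query $x$ satisfies*

$$b_n^2(x)\le R_n(x)\le3R_N(x)+300\,\kappa\,e^{96\kappa K}\,V_n(x).$$

## 5 Examples Showing Sharpness

**Proposition 5.**

*(a) For all $N=Kn\ge n$, some Gaussian prior with $\kappa=1$ has*

$$b_n^2=KV_n,\qquad R_n-R_N=\tfrac12(K-K^{-1})V_n,\qquad\rho_n\le4V_n/n .$$

*(b) There are constants $c_0,K_0>0$ with the following property. For each integer $K\ge K_0$ and all large $n$, some design, query $x$, and prior satisfying Assumption 1 with $\kappa=1$ have*

$$b_n^2(x)\ge4R_N(x),\qquad b_n^2(x)\ge e^{c_0K}V_n(x)>0 .$$

*(c) There are designs and priors, not log-concave, with $|\mu|\le1$ and*

$$b_n^2\sim n^{-1/2},\qquad\rho_n\le n^{-1},\qquad V_n+R_{24n}=O(e^{-\sqrt n/2}).$$

Part (a) shows that the factor $K$ in Theorem 1 is necessary. Part (b) shows that the exponential factor in Theorem 4 is necessary. It is consistent with the finding of Shi, Liu and Guo that good average coverage can coexist with poor coverage at some queries. Part (c) shows that Theorem 1 fails without log-concavity.

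## Appendix A: Results used in the proofs

A law is $t$-strongly log-concave if its density times $e^{t|x|^2/2}$ is log-concave. Its Poincaré constant $C_P$ is the least constant such that $\operatorname{Var}h\le C_P\,\mathbb E|\nabla h|^2$ for all smooth $h$.

**(A1)** Log-concavity is preserved by linear maps, Gaussian likelihood updates, convolution and weak limits. Strong log-concavity is preserved by orthogonal projections. A $t$-strongly log-concave law $\nu$ has covariance at most $I/t$ and $C_P\le1/t$ (Prékopa, 1973; Brascamp and Lieb, 1976). Applying the covariance bound to exponential tilts shows that $\nu$ is sub-Gaussian. Hence the squared distance between the means of $\nu'$ and $\nu$ is at most $2\,\mathrm{KL}(\nu'\Vert\nu)/t$.

**(A2)** A $t$-strongly log-concave law with covariance $A$ has $C_P\le\sqrt{\|A\|_{\rm op}/t}$ (Klartag, 2023).

**(A3)** A log-concave law on $\mathbb R$ has $C_P$ at most 12 times its variance (Bobkov, 1999).

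**(A4)** If $S\ge0$ is a quadratic polynomial of a log-concave vector and $\mathbb ES>0$, then $\mathbb P(S\le u\,\mathbb ES)\le C\sqrt u$ (Carbery and Wright, 2001).

**(A5)** Let $Y$ have a log-concave density, and let $h$ be smooth with $0<\mathbb Eh(Y)^2<\infty$ and $\mathbb E|\nabla h(Y)|^2<\infty$. Then

$$\mathbb E\big(\mathbb E[h(Y)\mid Y+\sqrt sZ]\big)^2\ge\mathbb Eh^2\,\exp\big(-s\,\mathbb E|\nabla h|^2/\mathbb Eh^2\big).$$

This is the integrated form of the monotonicity of Rayleigh quotients in Klartag and Putterman (2023).

By (A1), Assumption 1 passes from the prior to every posterior.

## Appendix B: Proof of Theorem 2

The best linear estimator explains variance $\sum_j\lambda_j^2/(1+\lambda_j)$, which gives the lower bound. For the upper bound, let $\Sigma$ be the covariance of $\theta$. Steps 1–3 prove that

$$G(\theta)\le C\operatorname{tr}\Sigma^2\quad\text{whenever }\|\Sigma\|_{\rm op}<1.\tag{3}$$

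**Step 1: localization.** By restricting to the affine hull, we may assume that $\theta$ has a density.

We may also assume compact support. Indeed, $G(\theta)=\operatorname{tr}\Sigma-\mathrm{mmse}(\theta)$, where mmse is the Bayes risk. If $\theta_r$ is $\theta$ conditioned on $|\theta|\le r$, then $\mathrm{mmse}(\theta)\ge\mathbb P(|\theta|\le r)\,\mathrm{mmse}(\theta_r)$. The covariances converge as $r\to\infty$, so $G(\theta)\le\liminf_r G(\theta_r)$.

Observe $t\theta$ plus a standard Brownian motion. Let $\nu_t$ be the posterior at time $t$, with mean $a_t$ and covariance $A_t$. It is $t$-strongly log-concave. The standard filtering equations are

$$da_t=A_t\,dB_t,\qquad dA_t=\int(y-a_t)^{\otimes2}\langle y-a_t,dB_t\rangle\,\nu_t(dy)-A_t^2\,dt,$$

where $B$ is the innovation Brownian motion. Hence $G(\theta)=\int_0^1\mathbb E\operatorname{tr}A_t^2\,dt$.

**Step 2: third moments.** Fix $t$ and diagonalize $A_t$, with eigenvalues $\gamma_i\le1/t$. Let $g$ be a centered draw from $\nu_t$. Put

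$$\xi_{ijk}=\mathbb E_{\nu_t}[g_ig_jg_k],\qquad S_k=\{i:\gamma_i\le\gamma_k\},\qquad M_k=(\xi_{ijk})_{i,j\in S_k}.$$

By (A1) and (A2), the marginal $g_{S_k}$ has $C_P\le\sqrt{\gamma_k/t}$. The Cauchy–Schwarz and Poincaré inequalities give

$$\|M_k\|_F^4=\big(\mathbb E_{\nu_t}[g_k\,g_{S_k}^\top M_kg_{S_k}]\big)^2\le\gamma_k\operatorname{Var}_{\nu_t}(g_{S_k}^\top M_kg_{S_k})\le4\gamma_k^2\sqrt{\gamma_k/t}\,\|M_k\|_F^2 .$$

Therefore

$$\|M_k\|_F^2\le4\gamma_k^2\sqrt{\gamma_k/t}.\tag{4}$$

**Step 3: a time-dependent potential.** For $0<t\le1$, define

$$w_t(\gamma)=t^{-48\min\{1,(\gamma-1)_+\}},\qquad f_t(\gamma)=\int_0^\gamma(\gamma-u)\,w_t(u)\,du .$$

Then $f_t''=w_t$ is continuous and nondecreasing. Also $\gamma^2/2\le f_t(\gamma)\le t^{-48}\gamma^2/2$, with equality on the left for $\gamma\le1$.

Apply Itô's formula to $\operatorname{tr}f_t(A_t)$. The drift $-A_t^2$ contributes a nonpositive term. The second-order term is

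$$\frac12\sum_{i,j,k}\xi_{ijk}^2\,\frac{f_t'(\gamma_i)-f_t'(\gamma_j)}{\gamma_i-\gamma_j}\le\frac12\sum_{i,j,k}\xi_{ijk}^2\,w_t(\max\{\gamma_i,\gamma_j,\gamma_k\})\le\frac32\sum_kw_t(\gamma_k)\|M_k\|_F^2 .$$

Here the quotient means $w_t(\gamma_i)$ when $\gamma_i=\gamma_j$, and the last step uses the symmetry of $\xi$. By (4), the total drift is at most $\sum_k\Delta_t(\gamma_k)$, where

$$\Delta_t(\gamma)=\partial_tf_t(\gamma)+6\gamma^2w_t(\gamma)\sqrt{\gamma/t}.$$

If $4\le\gamma\le1/t$, then

$$\partial_tf_t(\gamma)\le-24\,t^{-49}(\gamma-2)^2\le-6\,t^{-49}\gamma^2,$$

and $\sqrt{\gamma/t}\le1/t$. Thus $\Delta_t(\gamma)\le0$.

If $\gamma\le4$, put $\ell_t=1+192\log(1/t)$. The function $\log w_t$ is $48\log(1/t)$-Lipschitz, so $w_t(u)\ge w_t(\gamma)/e$ on $[\gamma-\gamma/\ell_t,\gamma]$. It follows that $f_t(\gamma)\ge\gamma^2w_t(\gamma)/(2e\ell_t^2)$. Since $\partial_tf_t\le0$,

$$\Delta_t(\gamma)\le24e\,\ell_t^2\,t^{-1/2}f_t(\gamma).$$

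The function $\ell_t^2t^{-1/2}$ is integrable on $(0,1]$. By compact support, the stochastic integrals have mean zero. Gronwall's inequality now gives

$$\tfrac12\mathbb E\operatorname{tr}A_t^2\le\mathbb E\operatorname{tr}f_t(A_t)\le C\,\mathbb E\operatorname{tr}f_s(A_s),\qquad0<s<t\le1 .$$

The equation for $A_t$ has bounded coefficients, so the Burkholder–Davis–Gundy inequality gives $\mathbb E\|A_s-\Sigma\|_F^{98}=O(s^{49})$ as $s\to0$. Since $\|\Sigma\|_{\rm op}<1$, we get $\mathbb P(\|A_s\|_{\rm op}>1)=O(s^{49})$. Hence $\mathbb E\operatorname{tr}f_s(A_s)\to\frac12\operatorname{tr}\Sigma^2$, which proves (3).

**Step 4: large eigenvalues.** In an eigenbasis of a general $\Sigma$, write $\theta=(\theta',\theta'')$, where $\theta'$ collects the eigenvalues at most $1/2$. Split the observation as $y=(y',y'')$, and let $\Sigma''$ be the covariance of $\theta''$. Orthogonality of conditional expectations gives

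$$G(\theta)\le\operatorname{tr}\Sigma''+G(\theta')+\mathbb E\big|\mathbb E[\theta'\mid y]-\mathbb E[\theta'\mid y']\big|^2 .$$

Given $y'$, the law of $\theta'$ is 1-strongly log-concave. By (A1), data processing and the Gaussian capacity bound, the last term is at most

$$2I(\theta';y''\mid y')\le2I(\theta'';y'')\le\operatorname{tr}\Sigma''.$$

Apply (3) to $\theta'$, and use $\lambda\le2\min(\lambda,\lambda^2)$ for $\lambda>1/2$. ∎

## Appendix C: Proof of Theorem 1

Let $g=\mu-m_0$. Let $\lambda_j>0$ and $e_j$ be the eigenvalues and orthonormal eigenfunctions of its covariance operator on $L^2(P)$. Put

$$\zeta_j=\langle g,e_j\rangle,\qquad L(T)=\sum_j\min(\lambda_j,T\lambda_j^2).$$

The function $L$ is nondecreasing, and $L(aT)\le aL(T)$ for $a\ge1$.

**Lemma 6.** *Under Assumption 1, for every integer $T\ge1$,*

$$\frac{L(T)}{3\kappa}\le\mathbb E\|m_T-m_0\|^2\le C\big\{L(T)+\|v_0\|^2\big\}.$$

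*Proof.* Let

$$U_j=T^{-1}\sum_{i\le T}e_j(X_i)\{Y_i-m_0(X_i)\}.$$

Then $\mathbb E[U_j\mid\mu]=\zeta_j$ and $\mathbb EU_j^2\le\lambda_j+2\kappa/T$. Comparing with linear regression on $U_j$,

$$\operatorname{Var}\mathbb E[\zeta_j\mid D_T]\ge\frac{\lambda_j^2}{\lambda_j+2\kappa/T}\ge\frac{\min(\lambda_j,T\lambda_j^2)}{3\kappa}.$$

Summing over $j$ gives the lower bound.

For the upper bound, treat $X_{T+1}$ as the query. Revealing its outcome can only increase the explained variance. Put $\theta=(\mu(X_i))_{i\le T+1}$. By exchangeability,

$$\mathbb E\|m_T-m_0\|^2\le(T+1)^{-1}\,\mathbb E\,G(\theta),$$

where $G$ is computed given the features.

Write the covariance kernel as $c'+c''$, where $c''=\sum_{\lambda_j>1/T}\lambda_je_j\otimes e_j$. Choose the versions $e_j(x)=\operatorname{Cov}(g(x),\zeta_j)/\lambda_j$. Then $c'$ is the covariance of the residual after linear regression on these $\zeta_j$, so $0\le c'(x,x)\le v_0(x)$.

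Let $\Sigma=\Sigma'+\Sigma''$ be the corresponding matrices at the $T+1$ features. Put $Q=\min(\Sigma,I)$, defined spectrally. The spectral sum in Theorem 2 is $S=\operatorname{tr}(Q\Sigma)$, and $\|Q\|_F^2\le S$. Thus $S\le\sqrt S\,\|\Sigma'\|_F+\operatorname{tr}\Sigma''$, which implies $S\le\|\Sigma'\|_F^2+2\operatorname{tr}\Sigma''$. Averaging over the features,

$$\frac{\mathbb ES}{T+1}\le T\sum_{\lambda_j\le1/T}\lambda_j^2+\|v_0\|^2+2\sum_{\lambda_j>1/T}\lambda_j .$$

Theorem 2 completes the proof. ∎

**Lemma 7.** *Let $U$ have Poincaré constant at most $\gamma$, and let $\widetilde U=U+\sqrt sZ$. For square-integrable $\phi(\widetilde U)$ and $h(U)$,*

$$\operatorname{Var}\mathbb E[\phi(\widetilde U)\mid U]\le\frac\gamma s\,\mathbb E\operatorname{Var}(\phi(\widetilde U)\mid U),\qquad\operatorname{Var}\mathbb E[h(U)\mid\widetilde U]\le\frac\gamma s\operatorname{Var}h(U).$$

*Proof.* By density we may take $\phi$ bounded. The function $F(u)=\mathbb E\phi(u+\sqrt sZ)$ has gradient $s^{-1/2}\mathbb E[Z\phi(u+\sqrt sZ)]$. Bessel's inequality gives $|\nabla F(u)|^2\le\operatorname{Var}\phi(u+\sqrt sZ)/s$, and the Poincaré inequality proves the first claim. In particular, conditioning on $U$ has squared norm at most $\gamma/s$ on centered functions of $\widetilde U$. Its adjoint has the same norm, which is the second claim. ∎

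The next lemma is a variance version of the comparison with erasure channels in Polyanskiy and Wu (2017).

**Lemma 8.** *Under Assumption 1, let $0<\beta\le1$ and $s=24\kappa/\beta$. The Bayes risk at $x$ from $T$ rows with added noise of variance $s$ is at least $\mathbb ER_{\mathrm{Bin}(T,\beta)}(x)$.*

*Proof.* Report each outcome in one of two ways: with added noise, or unchanged with probability $\beta$ and deleted otherwise. Switch the rows from the first way to the second, one at a time.

At row $i$, condition on all features and on the other reports. Then $Y_i$ is log-concave with variance at most $2\kappa$, so $C_P\le24\kappa$ by (A3). Let $h(Y_i)$ be the conditional mean of $\mu(x)$ when $Y_i$ is also known. The second report reduces the risk by $\beta\operatorname{Var}h$. The first reduces it by $\operatorname{Var}\mathbb E[h\mid\widetilde Y_i]$, which is at most $\beta\operatorname{Var}h$ by Lemma 7. So no switch increases the risk. ∎

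**Proof of (1).** Given $\mu$, apply the Efron–Stein inequality to the two halves of the context. By symmetry,

$$V_n(x)\le2\,\mathbb E\operatorname{Var}(m_n(x)\mid\mu,D_{n/2})\le2\,\mathbb E(m_n(x)-m_{n/2}(x))^2=2\{R_{n/2}(x)-R_n(x)\}.$$

Next, $R_n(x)+W_n(x;s)$ is the Bayes risk from the noisy rows. Apply Lemma 8 with $\beta=1/4$ and $s=96\kappa$. Since $\mathbb P\{\mathrm{Bin}(n,1/4)\le n/2\}\ge1/2$, we get $W_n(x;s)\ge\frac12\{R_{n/2}(x)-R_n(x)\}$.

For the last inequality, we use Gaussian data splitting, as in Rasines and Young (2023). Put $Y'=Y-Z/\sqrt s$ and $\theta=(\mu(X_i))_{i\le n}$. The errors $\widetilde Y-\theta$ and $Y'-\theta$ are independent, with variances $1+s$ and $1+1/s$. Given the features and $\widetilde Y$, the law of $\theta$ has $C_P\le1+s$ by (A1), and $m_n(x)$ is a function of $Y'$. Since $(1+s)/(1+1/s)=s$, Lemma 7 gives

$$W_n(x;s)=\mathbb E\operatorname{Var}(m_n(x)\mid X_{1:n},\widetilde Y)\le(1+s)\,\mathbb E\operatorname{Var}(m_n(x)\mid\mu,X_{1:n},\widetilde Y)\le(1+s)V_n(x).$$

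Finally, $1+s\le97\kappa$.

**Proof of (2).** Apply Lemma 6 to the posterior given $D_{n/2}$, and take expectations. Its upper bound gives

$$R_{n/2}-R_N\le C\{2K\,\mathbb EL(n/2)+\rho_n\}.$$

Its lower bound gives $\mathbb EL(n/2)\le3\kappa(R_{n/2}-R_n)$. Since $R_n\le R_{n/2}$, inequality (2) follows. The remaining claims follow from (1) and $b_n^2\le R_n$. ∎

## Appendix D: Proof of Theorem 3

Coverage requires the observed displacement, and not only its expectation, to be large enough.

**Lemma 9.** *Suppose that Assumption 1 holds and $|\mu|\le\sqrt\kappa$. For $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\sqrt{L(T)}\le C_{\eta,\kappa}\big\{\|m_T-m_0\|+T^{-1/2}\big\}.$$

*Proof.* Assume $L(T)>0$, and put $\omega_j=\min(1,T\lambda_j)$. Restrict all sums to a finite set of indices for which $L'=\sum\omega_j\lambda_j\ge L(T)/2$. With $U_j$ as in Lemma 6, define

$$U=\sum\omega_jU_je_j,\qquad S=\sum\omega_j\zeta_j^2,\qquad h=\sum\omega_j\zeta_je_j .$$

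Then $\mathbb E\|U\|^2\le3\kappa L'$ and $\mathbb E\|h\|^2\le L'$. Moreover,

$$\langle U,g\rangle=T^{-1}\sum_{i\le T}h(X_i)\{g(X_i)+\varepsilon_i\}$$

has conditional mean $S$ given $\mu$. Since $g^2\le4\kappa$, the difference $\xi=\langle U,g\rangle-S$ satisfies $\mathbb E\xi^2\le5\kappa L'/T$. Conditioning on the data gives

$$\|U\|\,\|m_T-m_0\|\ge\langle U,m_T-m_0\rangle=\mathbb E[S\mid D_T]+\mathbb E[\xi\mid D_T].\tag{5}$$

The vector $(\zeta_j)$ is log-concave, because it is a limit of Monte Carlo sums of point evaluations of $g$. If $\mathbb E[S\mid D_T]\le uL'/2$, then $\mathbb P(S\le uL'\mid D_T)\ge1/2$. Hence (A4) gives

$$\mathbb P\big(\mathbb E[S\mid D_T]\le uL'/2\big)\le2C\sqrt u .$$

Choose $u$ so that this probability is at most $\eta/3$. By Markov's inequality, outside two further events of probability $\eta/3$,

$$\|U\|\le\sqrt{9\kappa L'/\eta},\qquad|\mathbb E[\xi\mid D_T]|\le\sqrt{15\kappa L'/(\eta T)} .$$

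Substitute these bounds into (5) and divide by $\sqrt{L'}$. ∎

**Network error.** From now on, constants may depend on $(\alpha,\delta,\kappa)$. A superscript $J$ denotes conditioning on $J$, and $p_k,q_k$ denote the predictive densities given $D_k$. The chain rule gives

$$\mathbb E\,\mathrm{KL}(p_k^J\Vert q_k)=\mathbb E\,\mathrm{KL}(p_k^J\Vert p_k)+\mathbb E\,\mathrm{KL}(p_k\Vert q_k),\qquad\sum_{k<n}\mathbb E\,\mathrm{KL}(p_k^J\Vert p_k)=I(J;D_n).$$

Each $k_b$ is uniform on $n/4$ values below $n$, so $\mathbb E\,\mathrm{KL}(p_{k_b}^J\Vert q_{k_b})\le4\tau^2$.

For any densities $p$ and $q$, Cauchy–Schwarz and the bound $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\Vert q)$ give

$$\Big(\int\phi\,(p-q)\Big)^2\le2\,\mathrm{KL}(p\Vert q)\int\phi^2(p+q).\tag{6}$$

All the predictive densities have fourth moments at most $32\kappa^2$. Taking $\phi(y)=y$ and $\phi(y)=y^2$ therefore yields

$$\sum_{b=1,2}\mathbb E\|\widehat\mu_{k_b}-m^J_{k_b}\|^2+\mathbb E\|\widehat v_{k_1}-v^J_{k_1}\|^2\le C\tau^2 .\tag{7}$$**Coverage.** Condition on $(J,k_1,D_{k_1})$, and let $L$ refer to the resulting posterior. Lemma 6 with Markov's inequality, and Lemma 9, show that with probability at least $1-\delta/2$,

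$$\|\mu^{\rm ref}-m^J_{k_1}\|\le C\big\{\sqrt{KL(n/2)}+\|v^J_{k_1}\|\big\},\qquad\sqrt{L(n/2)}\le C\big\{\|m^J_{k_2}-m^J_{k_1}\|+n^{-1/2}\big\}.$$

With probability at least $1-\delta/2$, each norm in (7) is at most $C\tau$, and $\|\mu^\star-\mu^{\rm ref}\|\le C\sqrt K\tau$. On the intersection of these events, $\|m^J_{k_2}-m^J_{k_1}\|\le2\widehat r+C\tau$. The triangle inequality then gives

$$\|\mu^\star-\widehat\mu_n\|\le C\big\{\sqrt K(\widehat r+\tau)+\|\widehat v_{k_1}\|\big\}.$$

Take $c=C/\sqrt\alpha$ and apply Chebyshev's inequality over queries.

**Width.** Let $\bar R_k$ be the Bayes risk under the mixture, and let $R_k\le\bar R_k$ be the risk when $J$ is known. By (6),

$$\mathbb E\widehat r^2\le C\{\mathcal E_n+\mathbb E\bar R_{k_1}-\bar R_n\},\qquad\mathbb E(\bar R_{k_1}-R_{k_1})=\mathbb E\|m_{k_1}-m^J_{k_1}\|^2\le C\tau^2 .$$

So $\mathbb E\widehat r^2\le C\{\tau^2+R_{n/4}-R_n\}$. The proof of (1) applies to every even sample size. Using it given $J$, at sizes $n/2$ and $n$, gives $R_{n/4}-R_n\le194\kappa(V_{n/2}+V_n)$. Finally, (7) gives $\mathbb E\|\widehat v_{k_1}\|^2\le2\rho_n+C\tau^2$. ∎

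## Appendix E: Proof of Theorem 4

All risks in this proof are evaluated at $x$. Condition on $D_{n/2}$ and on the remaining $T=N-n/2$ features. Let $\theta$ and $Y$ be the function values and outcomes at those features. Then $Y$ has a log-concave density.

Set $h(Y)=m_N(x)-m_{n/2}(x)$. Differentiating Bayes' formula gives $\nabla h=\operatorname{Cov}(\mu(x),\theta\mid D_N)$. By (A1), $\operatorname{Cov}(\theta\mid D_N)\preceq I$, so $|\nabla h|^2\le v_N(x)$.

For $a>0$ and $b\ge0$, we have $ae^{-sb/a}\ge e^{-s}(a-b)$. Combine this with (A5) and take expectations, using $\mathbb Eh^2=R_{n/2}-R_N$. Observing the $T$ rows with added noise of variance $s$ therefore reduces the risk by at least

$$e^{-s}(R_{n/2}-2R_N).$$

Take $\beta=1/(4K)$ and $s=96\kappa K$. Chernoff's bound gives $\mathbb P\{\mathrm{Bin}(T,\beta)>n/2\}\le e^{-n/12}$. By Lemma 8, applied given $D_{n/2}$, the same reduction is at most

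$$R_{n/2}-R_n+e^{-n/12}R_{n/2}.$$

The condition on $n$ implies $e^{-n/12}\le e^{-s}/3$. Together with (1), we obtain

$$\tfrac23R_{n/2}-2R_N\le194\kappa\,e^sV_n .$$

Since $R_n\le R_{n/2}$, the theorem follows. ∎

## Appendix F: Proof of Proposition 5

**(a)** Let $\mu$ be a constant function with value drawn from $N(0,1/N)$. Then $v_k=1/(N+k)$, $V_n=n/(N+n)^2$ and $b_n^2=N/(N+n)^2$. The claims follow by substitution.

**(b)** We choose, in order, a large constant $a$, a small constant $\omega>0$, and then $K$, $d$ and $n$. Put $\sigma^2=K\omega^2/2$, and take $K$ large enough that $\sigma\ge1$. Choose $d$ so that $u_0=\log(1+d/a)\ge1+\sigma^2/4$. Then $e^{-u_0}\le1/2$ and $de^{-u_0}\in[a/2,a]$.

Let $(u,\theta_1,\dots,\theta_d)$ have the log-concave density proportional to

$$e^{-au-\sum_j\theta_j}\,\mathbf 1\{u_0\le u\le u_0+1,\ \ 0\le\theta_j\le u\text{ for all }j\}.$$

Let $P$ be uniform on $\{1,\dots,d\}$, and let the query be $x=0$. Set $\mu(j)=\gamma\theta_j$ and $\mu(0)=\gamma u$, where $\gamma^2=d/(N\omega^2)$. For large $n$, we have $|\mu|\le1$.

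With probability tending to one, every cell count in both samples is within a factor of two of its mean. We work on this event. Its complement adds $o(\gamma^2)$ to the bounds below, since $u$ lies in a unit interval.

*Prior variance.* The log-density of $u$ is $-au+d\log(1-e^{-u})$ up to a constant. Its derivative vanishes at $u_0$, and its second derivative lies in $[-2a,0]$. The density is therefore at most $e\sqrt a$, so $\operatorname{Var}u\ge1/(12e^2a)$.

*The large sample.* Given $u$, the $\theta_j$ are independent, with density between $e^{-\theta}$ and $2e^{-\theta}$ on $[0,u]$. Hence $\mathbb P(u-\max_j\theta_j>s)\le e^{-as/(2e)}$.

The cell averages divided by $\gamma$ equal $\theta_j$ plus Gaussian noise of variance at most $2\omega^2$. Estimate $u$ by their maximum, clipped to $[u_0,u_0+1]$. Bounding the negative and positive errors separately gives

$$\frac{R_N(0)}{\gamma^2}\le\frac{16e^2}{a^2}+4\omega^2+2a\int_0^\infty e^s\,\mathbb E(\sqrt2\,\omega Z-s)_+^2\,ds+o(1).$$

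For large $a$ and then small $\omega$, both independent of $K$ and $d$, this is at most $\operatorname{Var}(u)/8$.

*The small sample.* At size $n$, the noise variances are at least $\sigma^2$. So the context is no more informative than $(\theta_j+\sigma Z_j)_{j\le d}$.

Let $p_u$ be the density of one such coordinate given $u$. Then $p_u=(1-w)p_{u_0}+wr$, where $w\le2e^{-u_0}$ and $r$ is a mixture of normal densities with means in $[u_0,u_0+1]$. Also $p_{u_0}\ge e^{-u_0+\sigma^2/4}r_0$, where $r_0$ is a mixture with means in $[u_0-\sigma^2/4-1,\,u_0-\sigma^2/4]$. All these normal densities have variance $\sigma^2$.

Joint convexity of $r^2/r_0$ gives $\int r^2/r_0\le\exp\{(\sigma^2/4+2)^2/\sigma^2\}$. Consequently,

$$d\,\mathrm{KL}(p_u\Vert p_{u_0})\le d\,w^2\int\frac{r^2}{p_{u_0}}\le4e^5a\,e^{-3\sigma^2/16}.$$

This bounds the mutual information between $u$ and the context. Pinsker's inequality gives

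$$\operatorname{Var}m_n(0)\le\gamma^2\{Ce^{-3K\omega^2/32}+o(1)\}.$$

Finally, $0<V_n(0)\le\operatorname{Var}m_n(0)$ and $b_n^2(0)\ge\gamma^2\operatorname{Var}u-2\operatorname{Var}m_n(0)$. Both claims follow for large $K$.

**(c)** Let $a=n^{-1/4}$ and $d=\lceil4\sqrt n\rceil$. Let $P$ be uniform on $\{-1,1\}^d$, and let $\mu(x)=a\prod_{j\in S}x_j$ for a uniformly random subset $S$. Then $v_k\le a^2$, so $\rho_n\le1/n$.

Let $\Lambda_S$ be the likelihood ratio of $D_n$ relative to $\mu=0$. Under $\mu=0$, it satisfies $\mathbb E_0\Lambda_S^2=e^{na^2}$. The parity functions are orthonormal, so

$$\mathbb E\|m_n\|^2\le a^2\,\mathbb E\max_S\mathbb P(S\mid D_n)=a^22^{-d}\,\mathbb E_0\max_S\Lambda_S\le a^22^{-d/2}e^{na^2/2}\le a^2e^{-\sqrt n/2}.$$

This bounds $V_n$. Since $b_n^2=a^2-\mathbb E\|m_n\|^2-V_n$, it also gives $b_n^2\sim a^2$.

The single-row laws of two distinct tasks have Hellinger affinity $(1+e^{-a^2/2})/2\le e^{-a^2/6}$. A union bound for maximum likelihood gives

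$$R_{24n}\le2a^2\,2^d\,e^{-4\sqrt n}=O(e^{-\sqrt n/2}).\qquad∎$$
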